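# The Exact Minimax Power of Circularized Anderson-Darling Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2022) proposed an omnibus test of goodness of fit that gives the Anderson-Darling integral the weight $1/[t(1-t)]^2$ and maximizes it over rotations of the sample. This paper solves the minimax testing problem for the distance that this construction defines. There are three contributions. The first is the exact limit of detection. If the integral is trimmed at $\varepsilon$, and $n$ times the squared distance is at least $(4+4\sqrt2)\ln(1/\varepsilon)+z\sqrt{\ln(1/\varepsilon)}$, then the minimax type II error at level $\alpha$ tends to $(1-\alpha)\Phi(-z/\sigma)$, where $\sigma^2=72+56\sqrt2$. The second is a single distribution-free test that attains this limit without knowing $\varepsilon$ or $z$, over a range of resolutions extending to $\varepsilon\asymp(\ln n)^4/n$. The third is a comparison. The test detects deviations on one interval at the optimal rate, whereas the multiscale scan, the uncircularized statistic and average pooling all miss alternatives that lie a logarithmic factor above the boundary.

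## 1. Introduction

Most tests of whether a sample $X_1,\dots,X_n$ comes from a given continuous distribution $F$ compare $F$ with the empirical distribution function. They include the weighted quadratic statistics of Anderson and Darling (1952), the rotation-invariant statistics of Kuiper (1960) and Watson (1961), and the likelihood-ratio statistics of Zhang (2002). No test is powerful in all directions (Janssen, 2000), so any default must rest on a principle.

The principle of Liu (2022) is that a default test should not favor any location of the deviation from $F$. He introduced two devices for this purpose. The first is the weight $1/[t(1-t)]^2$, which he derived by minimizing a variance. The second is circularization, in which the statistic is recomputed from each origin on a circle and the results are pooled. His evidence of good power was a simulation study. It remained unknown whether the combination is optimal in any sense, or whether it detects anything that established methods cannot.

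Together, the two devices define a distance $\Delta$ from the null hypothesis that treats all locations alike and weights all logarithmic scales equally. The first goal of this paper is to find the best power that any test can guarantee at a given distance. Theorem 3 gives the whole limiting power curve. No smoothness or shape is assumed for the alternatives.

The second goal is to attain that curve adaptively. We show that one penalized, max-pooled statistic does so at every significance level and every admissible resolution. There is no loss from adaptation, even within the critical window.

The third goal is to compare this test with the best existing ones. Sharp results in nonparametric testing have mostly come from two mechanisms.

- For $L^2$ separation over ellipsoids, the signal is spread over many coordinates and a quadratic statistic is optimal (Ermakov, 1990; Ingster and Suslina, 2003; Ji and Nussbaum, 2017).
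- For supremum-norm separation, the hardest signal is one bump and a scan is optimal (Lepski and Tsybakov, 2000; Dümbgen and Spokoiny, 2001). See Dümbgen and Walther (2008) and Rivera and Walther (2013) for densities, and Köhne and Mies (2025) for recent developments.

The present problem follows neither mechanism. Its hardest signals are weak at each scale and accumulate over many scales around one unknown point. Theorem 4 shows that the scan misses such signals even when they exceed the boundary by a logarithmic factor.

The closest precedent that we know is due to Arias-Castro, Candès, Helgason and Zeitouni (2008). They found the threshold for detecting a constant mean shift along an unknown path in a tree. Our problem has no exact tree, the signal has unknown shape, and we determine the power inside the critical window. The lower bound uses a second moment truncated by a barrier, an idea from branching Brownian motion and multiplicative chaos (Bramson, 1978; Berestycki, 2017).

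Section 2 defines the distance and the test. Section 3 states the large-sample results, Section 4 compares powers, and Section 5 concludes. The proofs are in Appendix A.

## 2. A Circularized Distance and Its Test

### 2.1 The distance

Regard $U_i=F(X_i)$ as points of the circle $\mathbb T=\mathbb R/\mathbb Z$, identified with $(0,1]$. Let $G$ be their common law and $G_n$ their empirical law. The null hypothesis $H_0$ is that $G$ is uniform. For an origin $c\in\mathbb T$ and a *resolution* $s\ge1$, put $\varepsilon=1/(1+e^s)$ and
$$
\Delta_s(G,c)=\int_\varepsilon^{1-\varepsilon}\frac{\{G((c,c+t])-t\}^2}{t^2(1-t)^2}\,dt,\qquad \Delta_s(G)=\sup_{c\in\mathbb T}\Delta_s(G,c).\tag{2.1}
$$
Thus $s=\ln(1/\varepsilon)+o(1)$ as $\varepsilon\to0$.

Liu's statistic is written with logarithms of order statistics and is pooled over $n+1$ origins. We use its quadratic form (2.1), pool over all origins, and trim the integral. Our results concern this version.

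For a bounded function $y$ on $\mathbb T$, define
$$
y_c(u)=\frac{y(c+t)-y(c)}{\sqrt{t(1-t)}},\qquad u=\ln\frac t{1-t}.
$$
Write $\|\cdot\|_s$ and $\langle\cdot,\cdot\rangle_s$ for the norm and inner product of $L^2[-s,s]$. Let
$$
H(x)=\sqrt n\{G((0,x])-x\},\qquad \hat H(x)=\sqrt n\{G_n((0,x])-x\}.
$$
Since $du=dt/[t(1-t)]$, we have $n\Delta_s(G,c)=\|H_c\|_s^2$.

If $B$ is a Brownian bridge, then each $B_c$ is a stationary Ornstein-Uhlenbeck (OU) process with covariance $e^{-|u-v|/2}$, as in Anderson and Darling (1952). Let $K$ be the integral operator with this kernel on the interval under consideration. Its norm is at most $4$.

### 2.2 Intuitions and definition

The following constants are used throughout:
$$
m=6+4\sqrt2,\qquad \rho=m-2=4+4\sqrt2,\qquad \nu=20+14\sqrt2,\qquad \sigma^2=4\nu-8=72+56\sqrt2 .
$$

A heuristic explains $m$ and $\rho$. If $\theta=b(1-b)/2$ with $0<b<1/2$, then $E\exp(\theta\|B_c\|_s^2)$ grows like $e^{bs}$. There are about $e^s$ distinguishable origins. A union bound therefore places $\sup_c\|B_c\|_s^2$ below about $s(1+b)/\theta$. The smallest such bound is $ms$, obtained at $b=\sqrt2-1$. At the origin of a signal, the noise contributes about $2s$, so the signal must supply the remaining $\rho s$.

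It is not evident that this calculation is sharp. Two origins at distance $d$ share all scales coarser than $d$, so the field is strongly dependent. A different statistic might also do better. Theorem 3 shows that neither concern changes the answer.

Fix a sequence $s_n\to\infty$ with
$$
e^{s_n}=O(n/\ln^4n).\tag{2.2}
$$

**Definition 2.1.** Let $\gamma_s=s^{-1/4}/8$ and
$$
V(y;c,s)=\|y_c\|_s^2-ms-s^{1/3}+\Big(\gamma_s\big|\langle y_c,Ky_c\rangle_s-\nu s\big|-s^{2/3}\Big)_+ .\tag{2.3}
$$
Put $\Psi_k(y)=\sup\{V(y;c,s):c\in\mathbb T,\ 1\le s\le k\}$. The *multiscale circularized statistic* is $T_n=\Psi_{s_n}(\hat H)$. The level $\alpha$ test rejects when $T_n$ exceeds its null $(1-\alpha)$-quantile $q_n$.

The leading term of (2.3) is the reweighted Anderson-Darling statistic
$$
R_n(c,s)=\|\hat H_c\|_s^2=n\Delta_s(G_n,c).
$$
The last term reacts to signals whose frequency content differs from that of the hardest alternatives. It matters only inside the critical window: Theorems 1 and 2 hold, with the same proofs, if it is dropped.

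The null law of $T_n$ does not depend on $F$. The test has level $\alpha$ for every $n$, and $q_n$ can be simulated. Throughout, $\alpha\in(0,1)$ is fixed.

## 3. Large-Sample Results

### 3.1 The null distribution

**Theorem 1.** *Under $H_0$, $T_n$ converges in distribution to $T_\infty=\Psi_\infty(B)$. This variable is finite almost surely and has a continuous distribution function.*

In particular, $q_n$ is bounded, and each of its limit points $q$ satisfies $P(T_\infty\le q)=1-\alpha$.

### 3.2 Power at all locations and resolutions

From here on, $G$ and $s$ may depend on $n$, and $G$ may be any probability measure on $\mathbb T$.

**Theorem 2.** *If $1\le s\le s_n$ and $\{n\Delta_s(G)-\rho s\}/\sqrt s\to\infty$, then $T_n\to\infty$ in probability. Hence the power tends to one.*

Bounded $s$ is allowed, so the theorem covers smooth alternatives at the parametric rate as well as narrow ones.

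### 3.3 The exact minimax power

For $z\in\mathbb R$, let
$$
\mathcal A_n(s,z)=\{G:\ n\Delta_s(G)\ge\rho s+z\sqrt s\}.
$$
Denote the standard normal distribution function by $\Phi$. The following is the main result.

**Theorem 3.** *Fix $z\in\mathbb R$, and let $s\to\infty$ with $s\le s_n$.*

*(a) Every sequence of level $\alpha$ tests $\phi_n$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{G\in\mathcal A_n(s,z)}E_G(1-\phi_n)\ \ge\ (1-\alpha)\,\Phi(-z/\sigma).
$$

*(b) The test of Definition 2.1, which depends on neither $s$ nor $z$, satisfies*
$$
\lim_{n\to\infty}\ \sup_{G\in\mathcal A_n(s,z)}P_G(T_n\le q_n)\ =\ (1-\alpha)\,\Phi(-z/\sigma).
$$

Letting $z\to-\infty$ shows that, below the boundary, no test guarantees more power than its level. It also shows that the condition in Theorem 2 cannot be weakened. At the finest resolution allowed by (2.2), the boundary is
$$
\Delta\sim4(1+\sqrt2)\,\frac{\ln n}{n}.
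$$

**Remark 3.1.** The tests in part (a) may use $s$ and $z$. The optimal curve is therefore the same whether or not the resolution is known. For $L^2$ separation, by contrast, adaptation to unknown smoothness changes even the rate (Spokoiny, 1996).

## 4. Power Comparison

A test tailored to $\Delta_s$ would be of limited use if it missed the usual alternatives. The next inequality shows that it does not miss deviations on a single interval.

**Proposition 1.** *Let $I$ be a half-open arc of length $p\le1/4$, and let $s=\ln\{(1-p)/p\}$. Then*
$$
\Delta_s(G)\ge\frac{\{G(I)-p\}^2}{26\,p}.
$$
*Consequently, $T_n\to\infty$ in probability in each of the following cases:*

*(i) $\|H\|_\infty\to\infty$;*

*(ii) there are arcs with $e^{-s_n}\le|I|\to0$ and $n\{G(I)-|I|\}^2\ge252\,|I|\ln(1/|I|)$.*

Case (i) is the range of consistency of the Kolmogorov-Smirnov test. Case (ii) has the optimal order for a bump on one interval. Its constant is much larger than the sharp constant $2$ attained by the multiscale scan, which in the present setting is
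$$
S_n=\sup_{e^{-s_n}\le|I|\le1/2}\left\{\frac{\sqrt n\,\big|G_n(I)-|I|\big|}{\sqrt{|I|(1-|I|)}}-\sqrt{2\ln\frac1{|I|}}\right\}.
$$
In the opposite direction, the loss is more than a constant.

**Theorem 4.** *There are alternatives with $n\Delta_{s_n}(G)\ge(1+o(1))s_n^2/100$ that have the following property. A sample from $G$ can be coupled with a null sample so that each of the statistics*
$$
S_n,\qquad R_n(0,s_n),\qquad \int_{\mathbb T}R_n(c,s_n)\,dc
$$
*differs between the two samples by $o_P(1)$.*

Thus the scan, the uncircularized statistic and average pooling do not respond to alternatives that exceed the boundary by a factor of order $s_n$. By Theorem 2, $T_n$ detects these alternatives with probability tending to one.

**Remark 4.1.** Inverse square root spikes arise when a smooth density is transformed by a map with a nondegenerate critical point. Consider the density
$$
1+\tau n^{-1/2}\big(|x-c|^{-1/2}-2\sqrt2\big)
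$$
on $\mathbb T$, with $\tau>0$ fixed. Its Kolmogorov distance from the null is $O(n^{-1/2})$, and $\sqrt n\,|G(I)-|I||\le3\tau\sqrt{|I|}$ on every arc. No single arc therefore carries more than bounded evidence. However, $|H_c(u)|\to2\tau$ as $|u|\to\infty$, so $n\Delta_{s_n}(G,c)\sim8\tau^2s_n$. The power of $T_n$ tends to one as soon as $\tau^2>(1+\sqrt2)/2$.

## 5. Concluding Remarks

Reweighting sums the evidence over scales, and max pooling searches for the point at which it accumulates. With a suitable penalty, the two devices give an exactly minimax test for the distance that they define. The test keeps the optimal rate for single bumps and detects a class of deviations that the scan misses.

The results have limits. The exponent $4$ in (2.2) comes from strong approximation and has not been optimized. The asymptotic parameter $s$ is at most of order $\ln n$, so critical values should be simulated, and finite-sample power requires a separate study. We claim no optimality against rapidly oscillating alternatives spread over the whole circle. Null hypotheses with estimated parameters are not treated.

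## Appendix A. Proofs of Theorems

The letter $C$ denotes constants that do not depend on $n$. Put
$$
b=\sqrt2-1,\qquad \theta=\tfrac12b(1-b),\qquad \kappa=\tfrac12-b .
$$
Direct calculation gives
$$
8\theta<1,\qquad \kappa^2=\tfrac14-2\theta,\qquad m=\frac1\kappa,\qquad \nu=\frac{2m}{1-b},\qquad \theta m=1+b.\tag{A.1}
$$

We use four standard facts.

* **(F1)** The uniform empirical process $B_n$ can be coupled with a Brownian bridge $B$ so that $\|B_n-B\|_\infty=O_P(n^{-1/2}\ln n)$ (Komlós, Major and Tusnády, 1975).
* **(F2)** If $\xi$ is centered Gaussian and $\mathcal C$ is a symmetric convex set, then $P(\xi+y\in\mathcal C)\le P(\xi\in\mathcal C)$ (Anderson, 1955).
* **(F3)** For Brownian motion $W$, the supremum of $|W(I)|/\sqrt{|I|}-\sqrt{2\ln(1/|I|)}$ over intervals $I\subset[0,1]$ is finite almost surely (Dümbgen and Spokoiny, 2001, Theorem 2.1). Here $W(I)$ is the increment over $I$. In particular, $|B(x)-B(x')|\le\Gamma\sqrt{d\ln(e/d)}$ for a finite random $\Gamma$, where $d$ is the distance from $x$ to $x'$ on $\mathbb T$.
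* **(F4)** Let $N=\sum\lambda_i(\zeta_i^2-1)+\sum a_i\zeta_i$, with independent standard normal $\zeta_i$ and $\sup|\lambda_i|\le C$. If $\operatorname{Var}(N)/s\to v$ as $s\to\infty$, then $N/\sqrt s$ is asymptotically normal with variance $v$. Indeed, each cumulant of $N$ of order at least two is $O(\operatorname{Var}N)$.

### A.1 Two lemmas

**Lemma 1.** *Let $Z$ be the OU process on $[0,\ell]$, and let $\tilde K=K(I-2\theta K)^{-1}$. Uniformly in $\ell>0$:*

*(a) $\tilde K$ has kernel $\frac m2e^{-\kappa|u-v|}+O\big(e^{-\kappa(u+v)}+e^{-\kappa(2\ell-u-v)}\big)$;*

*(b) $\operatorname{tr}K^2=2\ell+O(1)$ and $\operatorname{tr}K\tilde K=\nu\ell/2+O(1)$;*

*(c) $Ee^{\theta\|Z\|^2}=e^{b\ell/2+O(1)}$, and under the law tilted by $e^{\theta\|Z\|^2}$, $Z$ is centered Gaussian with covariance $\tilde K$.*

*Proof.* The operator $K$ inverts $-y''+y/4$ with the boundary conditions $y'(0)=y(0)/2$ and $y'(\ell)=-y(\ell)/2$. For $0\le\vartheta\le\theta$, put
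$$
\chi=\sqrt{1/4-2\vartheta},\qquad \lambda=\frac{1-2\chi}{1+2\chi}\le\frac1{\sqrt2}.
$$
Then $K(I-2\vartheta K)^{-1}$ inverts $-y''+\chi^2y$ with the same boundary conditions. For $u\le v$, its kernel is
$$
\frac{e^{-\chi(v-u)}(1-\lambda e^{-2\chi u})(1-\lambda e^{-2\chi(\ell-v)})}{2\chi(1-\lambda^2e^{-2\chi\ell})}.
$$
Taking $\vartheta=\theta$ gives (a). Integration and (A.1) give (b).

The trace of this kernel is $\ell/(2\chi)+O(1)$, uniformly in $\vartheta$. It equals the derivative in $\vartheta$ of $\ln Ee^{\vartheta\|Z\|^2}$. Since $\int_0^\theta d\vartheta/(2\chi)=b/2$, the first claim in (c) follows. The second follows by diagonalizing $K$. ∎

Because $1/[t(1-t)]=2+2\cosh u$, we have
$$
\int_{-s}^s\frac{du}{t(1-t)}\le4e^s,\qquad\text{and hence}\qquad \|y_c\|_s\le4e^{s/2}\|y\|_\infty .\tag{A.2}
$$

**Lemma 2.** *Let $1\le s\le s_n$ and $c\in\mathbb T$. Put $h=H_c$ and $a=\|h\|_s^2$, and suppose that $a\ge s$. There is a coupling under which $\hat H_c=h+Z+\xi$, where $Z=B_c$ is the OU process and $\|\xi\|_s=O_P(a^{1/4}/\ln n)$. Moreover,*
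$$
R_n(c,s)-ms=(a-\rho s)+N+O_P(a^{3/4}/\ln n),\tag{A.3}
$$
*where $N=\|h+Z\|_s^2-a-2s$ has mean zero and*
$$
\operatorname{Var}N=4\langle h,Kh\rangle_s+2\operatorname{tr}K^2\le16a+8s.\tag{A.4}
$$
*If $\|H\|_\infty$ is bounded, then, with the origin placed at $c$, also $\|\hat H-H-B\|_\infty=o_P(1)$.*

*Proof.* Rotate so that $c=0$, and write $G(t)=G((0,t])$. The quantile transformation gives $\hat H=H+B_n\circ G$. We have $E\{B_n(G(t))-B_n(t)\}^2\le|G(t)-t|$. By the Cauchy-Schwarz inequality, (A.2) and (2.2),
$$
E\|(B_n\circ G-B_n)_0\|_s^2\le\int_{-s}^s\frac{|h(u)|\,du}{\sqrt{n\,t(1-t)}}\le\frac{C\sqrt a}{\ln^2n}.
$$
By (F1) and (A.2), $\|(B_n-B)_0\|_s=O_P(1/\ln n)$. These two estimates give the bound on $\xi$.

Since $\|h+Z\|_s=O_P(\sqrt a)$, (A.3) follows. Formula (A.4) is the variance of a Gaussian quadratic polynomial. The last assertion follows from (F1) and the uniform continuity of $B$. ∎

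### A.2 Proof of Theorem 1

Write $V=\max(V_0,V_+,V_-)$, where
$$
V_0=\|y_c\|_s^2-ms-s^{1/3},\qquad V_\pm=V_0\pm\gamma_s\{\langle y_c,Ky_c\rangle_s-\nu s\}-s^{2/3}.
$$
The quadratic parts have operators $I$ and $I\pm\gamma_sK$, whose spectra lie in $[1/2,3/2]$. Therefore each $\Psi_k$ is convex and even, and
$$
|V(y;c,s)-V(y';c,s)|\le\tfrac32\|y_c-y'_c\|_s\,\|y_c+y'_c\|_s.\tag{A.5}
$$

*Finiteness.* Fix $c$ and a large $s$, and apply Lemma 1 with $\ell=2s$. Under the tilted law, $Q=\langle B_c,KB_c\rangle_s$ is a weighted sum of independent $\chi_1^2$ variables. The weights are positive and bounded, and their sum is $\nu s+O(1)$. Hence the tilted mean of $\exp\{\pm\theta\gamma_s(Q-\nu s)\}$ is at most $\exp(C+C\sqrt s)$. This is at most $C\exp(\theta s^{2/3})$.

Markov's inequality, applied to each of $V_0,V_+,V_-$, and the identity $\theta m=1+b$ now give
$$
P\{V(B;c,s)>-s^{1/3}/2\}\le C\exp(-s-\theta s^{1/3}/2).\tag{A.6}
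$$
Cover $\mathbb T\times[k,k+1]$ by a grid of mesh $e^{-k}k^{-6}$ in $c$ and $k^{-6}$ in $s$. The grid has $O(e^kk^{12})$ points. By (A.6) and the Borel-Cantelli lemma, almost surely $V\le-s^{1/3}/2$ at all grid points for all large $k$.

Let $(c',s')$ be a grid point nearest to $(c,s)$. By (F3), for $|u|\le k+1$,
$$
|B_c(u)|\le C\Gamma k^{1/2},\qquad |B_c(u)-B_{c'}(u)|\le C\Gamma k^{-5/2}.
$$
So $B_c1_{[-s,s]}$ and $B_{c'}1_{[-s',s']}$ have $L^2(\mathbb R)$ norms $O(k)$, and their difference has norm $O(k^{-2})$. It follows that $V(B;c,s)-V(B;c',s')=o(1)$, uniformly. Thus $\sup_cV(B;c,s)\to-\infty$ as $s\to\infty$. On bounded ranges of $s$, $V$ is bounded by (A.2). Hence $T_\infty<\infty$.

*Convergence.* Finiteness gives $\sup_c\|B_c\|_{s_n}=O_P(\sqrt{s_n})$. By (F1), (A.2) and (A.5),
$$
\Psi_{s_n}(B_n)-\Psi_{s_n}(B)=O_P(\sqrt{s_n}/\ln n)=o_P(1).
$$
Also, $\Psi_k(B)$ increases to $T_\infty$ as $k\to\infty$.

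*Continuity.* Write $B=B'+\zeta y$, where $y(x)=\sqrt2\sin(\pi x)/\pi$ and $\zeta$ is standard normal and independent of $B'$. The function $y$ is not constant on any arc, so $\inf_c\|y_c\|_{s}\ge\delta$ for some $\delta>0$ and all $s\ge1$. Given $B'$, the variable $T_\infty$ is a supremum of quadratics in $\zeta$, each with second derivative at least $\delta^2$. It is therefore strongly convex in $\zeta$ and takes each finite value at most twice. Hence $T_\infty$ has no atoms. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

For Theorem 2, choose $c$ so that $d=\|H_c\|_s^2-\rho s$ satisfies $d/\sqrt s\to\infty$. Apply Lemma 2 with $a=d+\rho s$. Since $s=O(\ln n)$, the quantities $\sqrt{a+s}$, $a^{3/4}/\ln n$ and $s^{1/3}$ are all $o(d)$. By (A.3) and (A.4), $T_n\ge d\{1+o_P(1)\}$. ∎

For Proposition 1, put $D(c,t)=G((c,c+t])-t$ and $I=(c,c+p]$. For $p\le t\le2p$,
$$
D(c,p)=D(c,p+t)-D(c+p,t).
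$$
Squaring and integrating over $t$ gives
$$
pD(c,p)^2\le2\int_{2p}^{3p}D(c,t)^2dt+2\int_p^{2p}D(c+p,t)^2dt\le(18+8)p^2\Delta_s(G).
$$
Case (ii) follows from Theorem 2, because $26\rho<252$.

In case (i), there are arcs of length at least $1/2$ with $\sqrt n\,|G(I)-|I||\to\infty$, since an arc may be replaced by its complement. Split each into four equal arcs. One of the four also has a divergent deviation, and its resolution lies in $[\ln3,\ln7]$. Theorem 2 applies again. ∎

### A.4 Proof of Theorem 3(a)

Fix $\eta\in(0,1)$ and $j>0$, and put
$$
s_0=\eta\sqrt s,\qquad r=e^{-s_0},\qquad \ell=s-s_0,\qquad \psi(v)=(z+12\eta)v-jv(1-v).
$$
We construct a prior in a white noise model and then transfer it to samples. Norms without a subscript are $L^2$ norms.

**Step 1. A prior with an explicit likelihood ratio.** Define $A_c:L^2(\mathbb T)\to L^2[0,\ell]\oplus L^2[0,\ell]$ by
$$
(A_cg)^\pm(w)=t^{-1/2}\int_0^tg(c\pm x)\,dx,\qquad t=re^{-w}.
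$$
Then $A_cA_c^*=K\oplus K$, so $\|A_c\|\le2$. If $W$ is white noise on $\mathbb T$, then $A_cW$ is a pair of independent OU processes. Put
$$
R_c(w)=\int_0^w|A_cW|^2,\qquad M(w)=Ee^{\theta R_c(w)}=e^{bw+O(1)},
$$
where the last equality is Lemma 1(c).

Draw $c$ uniformly. Given $c$, draw a centered Gaussian function $g$ with covariance
$$
\Sigma_c=(I-2\theta A_c^*A_c)^{-1}-I=2\theta A_c^*(I-2\theta A_cA_c^*)^{-1}A_c .
$$
Integration in an eigenbasis of $A_c^*A_c$ gives
$$
E\big[e^{W(g)-\|g\|^2/2}\mid c,W\big]=L_c:=e^{\theta R_c(\ell)}/M(\ell).\tag{A.7}
$$
The two components of $h=A_cg$ are independent, each with covariance $\tilde K-K$.

**Step 2. Regularization.** We have $\Sigma_c\le CA_c^*A_c$, so $E\|g\|^2\le Cs$. The function $g$ vanishes at distance greater than $r$ from $c$. Within distance $e^{-s}$ of $c$, it is constant on each side. For $0\le w<w'\le\ell$,
$$
E\{g(c\pm re^{-w})-g(c\pm re^{-w'})\}^2\le C(e^{w'}-e^w)/r .
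$$
Let $g_1$ be the step function obtained by freezing $g$ on the cells of a regular grid in $w\in[0,\ell]$ of mesh $\asymp s^{-3/2}$. Summing the last bound over cells gives
$$
E\|g-g_1\|^2\le Cs^{-1/2},\qquad E\,\mathrm{TV}(g_1)\le Cs^{3/4}e^{s/2},
$$
where TV denotes total variation on $\mathbb T$.

Set $\bar g=g_1-\int g_1$, and note that $|\int g_1|\le\sqrt{2r}\,\|g_1\|$. By Markov's inequality, with probability tending to one,
$$
\|g\|^2\le s^{9/8},\qquad \|g-\bar g\|\le s^{-1/8},\qquad \mathrm{TV}(\bar g)\le s^{4/5}e^{s/2}.\tag{A.8}
$$

**Step 3. Conditioning the prior.** Let $P_1$ be the joint law of $(c,g,W)$ when $W$ is white noise with drift $g$. Under $P_1$, $A_cW=h+Z$, where $Z$ is a pair of independent OU processes, independent of $(c,g)$. For $0\le v\le1$, put
$$
Y(v)=s^{-1/2}\Big\{\int_0^{v\ell}|h|^2-\rho v\ell\Big\},\qquad N(v)=s^{-1/2}\Big\{\int_0^{v\ell}(2h\cdot Z+|Z|^2)-2v\ell\Big\}.
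$$
Then $R_c(v\ell)=mv\ell+\sqrt s\,\{Y(v)+N(v)\}$.

We claim that $(Y,N)$ converges weakly in $C[0,1]^2$ to a pair $(Y_\infty,N_\infty)$ of independent nondegenerate Brownian motions, with $\operatorname{Var}N_\infty(1)=\sigma^2$.

Put $k(w)=\frac m2e^{-\kappa|w|}-e^{-|w|/2}$. By Lemma 1(a), the means of $Y$ and $N$ tend to zero uniformly. Their covariance functions tend to $\min(v,v')$ times, respectively,
$$
4\int_{\mathbb R}k^2>0\qquad\text{and}\qquad 8\int_{\mathbb R}k(w)e^{-|w|/2}dw+4\int_{\mathbb R}e^{-|w|}dw=4(\nu-4)+8=\sigma^2 .
$$
The two processes are uncorrelated, because $E(N\mid h)=0$. Linear combinations of their values are Gaussian quadratic forms to which (F4) applies. This gives convergence of finite-dimensional distributions.

Centered increments over $[v,v']$ belong to the second Wiener chaos and have variance at most $C|v-v'|$. Their fourth moments are therefore at most $C|v-v'|^2$. Kolmogorov's criterion gives tightness, which proves the claim.

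Let $\mathcal E$ be the event that (A.8) holds and $\|Y-\psi\|_\infty<\eta$. It depends only on $(c,g)$. The tube around $\psi$ is a continuity set of positive probability for $Y_\infty$. Hence $P_1(\mathcal E)$ has a positive limit. Our prior $\pi$ is the law of $(c,g)$ given $\mathcal E$.

Let $\Omega_c$ be the event that the observed noise $W$ satisfies both of the following conditions:

1. $R_c(w)\le mw+2s_0$ for all $w\in[0,\ell]$;
2. $|W(I)|\le s\sqrt t$ for all $t\in[e^{-s},r]$ and all arcs $I$ of length at most $t$ with an endpoint at $c$.

Condition 2 holds with $P_1(\cdot\mid\mathcal E)$-probability tending to one. Indeed, the drift contributes at most $\|g\|\sqrt t\le s^{9/16}\sqrt t$. The noise is controlled by the reflection principle and a union bound over $O(s)$ dyadic values of $t$.

On $\mathcal E$, condition 1 holds whenever $N+\psi<\eta$ throughout $[0,1]$. By the independence of $Y_\infty$ and $N_\infty$,
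$$
\lambda_n:=P_1(\Omega_c\mid\mathcal E)\quad\text{satisfies}\quad\liminf\lambda_n\ge\lambda:=P\{N_\infty+\psi<\eta\text{ on }[0,1]\}.\tag{A.9}
$$

**Step 4. The truncated second moment.** In this step $W$ is pure white noise. Define
$$
L_c'=\frac{E\big[e^{W(g)-\|g\|^2/2}1_{\mathcal E}\mid c,W\big]}{P_1(\mathcal E)},\qquad L=\int_{\mathbb T}L'_c\,dc,\qquad \bar L=\int_{\mathbb T}L'_c1_{\Omega_c}\,dc .
$$
Then $L$ is the likelihood ratio of the mixture under $\pi$. We have $L\ge\bar L$ and $E\bar L=\lambda_n$. By (A.7), $L_c'\le CL_c$.

We show that $\operatorname{Var}\bar L\to0$. Terms of $\bar L$ whose origins are more than $2r$ apart are independent. Suppose that $c$ and $c'$ are at distance $d\in(0,2r]$, and define $w>0$ by $re^{-w}=ds^{-3}$. We claim that
$$
E\big[L_cL_{c'}1_{\Omega_c\cap\Omega_{c'}}\big]\le C\exp\{\min(w,\ell)+2\theta s_0\}.\tag{A.10}
$$

If $w\ge\ell$, condition 1 and $\theta m=1+b$ give $L_{c'}\le Ce^{\ell+2\theta s_0}$ on $\Omega_{c'}$. Since $EL_c=1$, (A.10) follows.

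If $w<\ell$, let $J$ be the arc of radius $ds^{-3}$ centered at $c'$. Let $R^\circ$ be $R_c(\ell)$ computed after deleting the noise in $J$. The deletion does not affect arcs from $c$ that are shorter than $d/2$. On $\Omega_{c'}$, it changes the increment over any other arc from $c$ by at most $2\sqrt{d/s}$. Therefore
$$
\Big|\sqrt{R_c(\ell)}-\sqrt{R^\circ}\Big|^2\le\frac{4d}s\int_{|t|\ge d/2}\frac{dt}{t^2}=\frac{16}s .
$$
On $\Omega_c$ we have $R_c(\ell)\le Cs$. So $R_c(\ell)\le R^\circ+C$ on $\Omega_c\cap\Omega_{c'}$.

Next, $R'=R_{c'}(\ell)-R_{c'}(w)$ depends only on the noise in $J$. It is therefore independent of $R^\circ$, and $Ee^{\theta R'}=M(\ell-w)$. The conditional Jensen inequality gives $Ee^{\theta R^\circ}\le M(\ell)$. Bounding $R_{c'}(w)$ by condition 1, we find that the left side of (A.10) is at most
$$
Ce^{\theta(mw+2s_0)}\,\frac{M(\ell)M(\ell-w)}{M(\ell)^2}\le Ce^{w+2\theta s_0}.
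$$
This proves (A.10).

Integrating (A.10) over $d$ gives
$$
\operatorname{Var}\bar L\le Ce^{2\theta s_0}\int_0^{2r}\min\Big(\frac{rs^3}d,\,e^\ell\Big)\,\mathrm dd\le Cs^4e^{-(1-2\theta)s_0}\to0 .
$$
Consequently,
$$
L\ge\lambda_n-o_P(1).\tag{A.11}
$$

**Step 5. Transfer to samples.** To each $(c,g)\in\mathcal E$ associate the distribution $G$ with density
$$
f=e^{\bar g/\sqrt n}\Big/\int e^{\bar g/\sqrt n}.
$$
Since $\int\bar g=0$, (A.8) and (2.2) give
$$
\|\bar g\|_\infty\le\mathrm{TV}(\bar g)\le C\sqrt n\,(\ln n)^{-6/5},\qquad \|\bar g\|^2\le C(\ln n)^{9/8}.
$$
Taylor expansion yields, uniformly on $\mathcal E$,
$$
n\ln\int e^{\bar g/\sqrt n}=\tfrac12\|\bar g\|^2+o(1),\qquad \|\sqrt n(f-1)-g\|=o(1).\tag{A.12}
$$

We first check that $G$ is an admissible alternative. On $\mathcal E$, since $\rho<10$,
$$
\|h\|^2\ge\rho\ell+(z+11\eta)\sqrt s\ge\rho s+(z+\eta)\sqrt s .
$$
The weight in (2.1) is at least $1/\min(t,1-t)^2$, and $\varepsilon<e^{-s}$. Hence
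$$
\sqrt{n\Delta_s(G,c)}\ge\|A_c\sqrt n(f-1)\|\ge\|h\|-o(1).
$$
Thus, for large $n$, all these distributions belong to $\mathcal A_n(s,z)$.

Under $H_0$, use the coupling (F1), and enlarge the space so that $B$ is the bridge of a white noise $W$. Integration by parts gives, uniformly on $\mathcal E$,
$$
\Big|n^{-1/2}\sum_i\bar g(U_i)-W(\bar g)\Big|\le\mathrm{TV}(\bar g)\,\|B_n-B\|_\infty=O_P\big((\ln n)^{-1/5}\big).
$$
Together with (A.12), this shows that the sample likelihood ratio $L_n=\int\prod_if(U_i)\,d\pi$ satisfies
$$
L_n=\{1+o_P(1)\}\int e^{W(\bar g)-\|\bar g\|^2/2}\,d\pi .
$$
The likelihood ratios of two Gaussian shifts $g$ and $\bar g$ differ in $L^1$ by at most $\|g-\bar g\|$. So the last integral differs from $L$ by at most $s^{-1/8}$ in $L^1$. By (A.11), $L_n\ge\lambda_n-o_P(1)$.

For any level $\alpha$ test, it follows that
$$
\sup_{G\in\mathcal A_n(s,z)}E_G(1-\phi_n)\ge E_{H_0}\{(1-\phi_n)L_n\}\ge(1-\alpha)\lambda-o(1).
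$$
As $j\to\infty$, continuity of the Brownian path shows that $\lambda$ increases to $P\{N_\infty(1)<-z-11\eta\}$. Letting $\eta\to0$ completes the proof. ∎

### A.5 Proof of Theorem 3(b)

By part (a), it suffices to bound $\limsup P_G(T_n\le q_n)$ for an arbitrary sequence $G\in\mathcal A_n(s,z)$. We pass to subsequences freely, and assume that $q_n\to q$. Choose $c$ so that
$$
a=\|H_c\|_s^2\ge\rho s+z\sqrt s-1 .
$$
Rotate so that $c=0$, and use the notation of Lemma 2.

If $(a-\rho s)/\sqrt s\to\infty$ or $\|H\|_\infty\to\infty$, the power tends to one by Theorem 2 or Proposition 1. We may therefore assume that
$$
a=\rho s+O(\sqrt s),\qquad \|H\|_\infty\le C,\qquad \langle h,Kh\rangle_s/s\to v
$$
for some $v$.

**Step 1. The frequency content.** The variable $\langle h+Z,K(h+Z)\rangle_s$ has mean $\langle h,Kh\rangle_s+\operatorname{tr}K^2$ and variance $O(s)$. By Lemmas 1(b) and 2,
$$
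\langle\hat H_0,K\hat H_0\rangle_s=(v+4)s+o_P(s).
$$
If $v\ne\nu-4$, the last term of (2.3) is of order $s^{3/4}$, while the other terms sum to $O_P(\sqrt s)$. Then $T_n\to\infty$ in probability.

The remaining case is $v=\nu-4$. There (A.4) gives $\operatorname{Var}(N)/s\to\sigma^2$. By (F4), $N/\sqrt s$ is asymptotically normal with variance $\sigma^2$.

**Step 2. Two consequences of acceptance.** Fix $k\ge1$ and $\delta>0$. By Lemma 2, (A.2) and (A.5), outside an event of probability $o(1)$, acceptance implies both
$$
\Psi_k(H+B)\le q+\delta\qquad\text{and}\qquad N\le(-z+\delta)\sqrt s.\tag{A.13}
$$
We now show that these events are asymptotically independent.

**Step 3. Separating coarse and fine scales.** Let $B^{(p)}$ agree with $B$ where $|\ln\{t/(1-t)\}|\le p$, and interpolate it linearly to zero at $t=0$ and $t=1$. Then $B^{(p)}$ is independent of $B-B^{(p)}$, and $\|B-B^{(p)}\|_\infty\to0$ as $p\to\infty$.

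Let $Z=Z'+Z''$, where $Z'=(B^{(p)})_0$. For $|u|>p$, we have $Z'(u)=Z(\pm p)e^{-(|u|-p)/2}$, with the sign of $u$. Thus $|Z'(u)|\le\Gamma_pe^{-|u|/2}$ for a finite random $\Gamma_p$.

Put $N''=\|h+Z''\|_s^2-a-2s$. This variable is independent of $B^{(p)}$, and
$$
N-N''=2\langle h,Z'\rangle_s+2\langle Z'',Z'\rangle_s+\|Z'\|_s^2 .
$$
The last two terms are $O_P(1)$, because $Z''$ is independent of $Z'$ and has covariance at most $K$. For the first term, split the integral at $|u|=\ln s$. On the inner part use $|h(u)|\le Ce^{|u|/2}$. On the outer part use the Cauchy-Schwarz inequality and $a=O(s)$. This gives $N-N''=O_P(\ln s)$ for each fixed $p$.

By (A.2) and (A.5), we can choose $p$, independently of $n$, so that each of
$$
|\Psi_k(H+B)-\Psi_k(H+B^{(p)})|\qquad\text{and}\qquad|\Psi_k(B)-\Psi_k(B^{(p)})|
$$
exceeds $\delta$ with probability at most $\delta$. Then (A.13) and independence give
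$$
\limsup P_G(T_n\le q_n)\le\limsup P\{\Psi_k(H+B^{(p)})\le q+2\delta\}\;\Phi\Big(\frac{-z+2\delta}\sigma\Big)+\delta .
$$
Since $\Psi_k$ is convex and even, (F2) bounds the first factor by
$$
P\{\Psi_k(B^{(p)})\le q+2\delta\}\le P\{\Psi_k(B)\le q+3\delta\}+\delta .
$$
Let $\delta\to0$ and then $k\to\infty$. The resulting bound is
$$
P(T_\infty\le q)\,\Phi(-z/\sigma)=(1-\alpha)\,\Phi(-z/\sigma).\qquad∎
$$

### A.6 Proof of Theorem 4

Put $s=s_n$ and $J=[\frac12-e^{-s/2},\frac12+e^{-s/2}]$. Let $G$ have density $1+g/\sqrt n$, where
$$
g(\tfrac12+x)=\frac{\sqrt s}{20}\,\frac{\operatorname{sgn}x}{\sqrt{|x|}}\,1\{e^{-s}\le|x|\le e^{-s/2}\}.
$$
By (2.2), $\|g\|_\infty/\sqrt n=O(\sqrt s/\ln^2n)$, so this is a density for large $n$. The function $H$ vanishes outside $J$ and satisfies
$$
|H(x)-H(x')|\le\tfrac1{10}\sqrt{s|x-x'|}.\tag{A.14}
$$
Moreover,
$$
n\Delta_s(G,\tfrac12)\ge\frac{2s}{100}\int_{e^{-s}}^{e^{-s/2}}\frac{(\sqrt t-e^{-s/2})^2}{t^2}\,dt=(1+o(1))\frac{s^2}{100}.
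$$

Couple the samples by the quantile transformation. Their empirical processes are $H+B_n\circ G$ and $B_n$. The difference is $y=H+\xi$, where $\xi=B_n\circ G-B_n$. It vanishes outside $J$. By (F1), (F3) and (A.14),
$$
\|y\|_\infty=O_P(\sqrt s\,e^{-s/4}).
$$

*The uncircularized statistic.* Since $J$ is bounded away from the origin, $\|y_0\|_s\le C\|y\|_\infty$. Also $\|(B_n)_0\|_s=O_P(\sqrt s)$. Hence $R_n(0,s)$ changes by $o_P(1)$.

*Average pooling.* For $t\le1/2$, (A.14) gives $\int\{H(c+t)-H(c)\}^2dc\le Cs|J|t$. Therefore
$$
\int\|H_c\|_s^2\,dc\le Cs^2e^{-s/2}.
$$
Using $E\xi(x)^2\le|H(x)|/\sqrt n$, (A.2) and (2.2), we also obtain
$$
E\int\|\xi_c\|_s^2\,dc\le Ce^s|J|\,\|H\|_\infty/\sqrt n\le Ce^{-s/4}.
$$
The null statistic has mean $2s$. By the Cauchy-Schwarz inequality, the pooled statistic changes by $o_P(1)$.

*The scan.* Arcs disjoint from $J$ are unaffected. For arcs of length at least $e^{-s/4}$, the standardized increment changes by at most $Ce^{s/8}\|y\|_\infty=o_P(1)$.

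Every remaining arc $I$ lies in the arc $J'$ of length $3e^{-s/4}$ centered at $1/2$. Its image under the distribution function of $G$ also lies in $J'$, and has length $|I|\{1+O(\sqrt s/\ln^2n)\}$. Put $l=\ln(1/|I|)$, so that $s/4\le l\le s$. Apply (F1), (A.14), and (F3) rescaled to $J'$. Uniformly over these arcs and for both samples, the term in $S_n$ is at most
$$
\sqrt{2l-s/2}-\sqrt{2l}+\frac{\sqrt s}{10}+O_P(1)\le-\Big(\frac1{4\sqrt2}-\frac1{10}\Big)\sqrt s+O_P(1).
$$
This tends to $-\infty$, whereas $S_n\ge-\sqrt{2\ln2}$ always. With probability tending to one, these arcs therefore affect neither supremum. Hence $S_n$ changes by $o_P(1)$. ∎
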